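\documentclass[twoside]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\title{\sc stable absence of price manipulation determines the price impact in a stationary diffusion market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $d\geq1$ assets whose prices follow a smooth nondegenerate diffusion with a stationary distribution $\pi$ of finite variance. A large investor moves the prices through a smooth, strictly monotone impact function for which simultaneous orders add up. The diffusion and the impact satisfy linear growth conditions. A manipulation is a deterministic round trip with positive expected revenue in the stationary market. We prove a dichotomy. If the marginal impact is proportional to a Stein kernel of $\pi$, then no diffusion with stationary distribution $\pi$ can be manipulated. Otherwise, every such diffusion is a limit in law of time-homogeneous diffusions that have the same stationary distribution, differ from it on sets of vanishing measure, and can be manipulated. Therefore, absence of manipulation that is stable under these perturbations determines the whole nonlinear impact and cross-impact up to one constant, through the Monge--Amp\`ere equation for the moment map of $\pi$. Linear impact is stable only for Gaussian distributions, exponential impact only for gamma distributions, and the logarithmic scoring rule only for Dirichlet distributions.
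\newline
\end{abstract}

\pagestyle{myheadings}
\markboth{PRICE IMPACT IN A STATIONARY MARKET}{STABLE ABSENCE OF PRICE MANIPULATION}

\section{Introduction}

Every model of optimal execution starts with the choice of a price impact function. In \citep{Junca} the price is a general diffusion, and a sale of $\zeta$ shares moves it from $p$ to $\alpha(\zeta,p)$, where the diffusion starts afresh. The main structural requirement is that two simultaneous orders have the same impact as their sum, and it is imposed there to prevent price manipulation. It leaves a whole function free, namely the marginal impact $\gamma(p)$. Explicit solutions of related execution problems were later found for particular pairs: geometric Brownian motion with exponential impact in \citep{Guo}, and Brownian motion or the Ornstein--Uhlenbeck process with linear impact in \citep{Ferrari}. In \citep{Becherer} the impact is a nonlinear function of a controlled Ornstein--Uhlenbeck process. In all these works the impact and the price dynamics are chosen separately. Thus, it is natural to ask which impact function belongs with a given price process once the investor can both buy and sell.

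The usual way to restrict an impact model is to require that round trips are not profitable. \citep{Huberman} use this requirement to show that permanent impact must be linear, and \citep{Gatheral} uses it to relate the shape of a transient impact to its decay. Nonlinear models without manipulation are given in \citep{AlfonsiSchied,Donier}, and linear cross-impact is treated in \citep{AlfonsiKlock,Schneider}. Recently, \citep{Lee} characterized the decay kernels for which every monotone function of the impact state is free of manipulation. \citep{Itkin} allows a noisy latent state, with a log-price that responds linearly to the net order flow. In these nonlinear models the shape of the nonlinearity remains essentially arbitrary. From a different starting point, \citep{Tomas} select constant cross-impact matrices by means of invariance axioms.

On the other hand, the absence of profitable round trips resembles Kelvin's form of the second law of thermodynamics. \citep{Jha} develops this analogy for linear permanent impact and convex temporary costs, and \citep{Touzo} bound the gain of informed traders in the Glosten--Milgrom model by a temperature times an amount of information. In physics the second law has a converse. A state from which no work can be extracted need not be a Gibbs state, but it must be one (or a ground state) if this property is robust in a suitable sense (\citep{Pusz,Lenard}). These results let the controller change the Hamiltonian at will. An investor has far less freedom, since she can only translate the state of the market.

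In this paper we prove a converse of this kind for the model of \citep{Junca}, with $d\geq1$ assets, purchases allowed and no discounting. We assume that the price is a smooth nondegenerate diffusion with a stationary density $\pi$ of mean $\bar p$ and finite variance, and we impose linear growth conditions. An investor who watches a stationary price can profit from it without any impact, so we call manipulation a profitable round trip that uses no information, that is, a deterministic one. Fix any such diffusion. We show that it is free of manipulation, together with all diffusions close to it in law that have the same $\pi$, if and only if
$$\alpha\big(\zeta,\bar p+\nabla\psi(y)\big)=\bar p+\nabla\psi(y-\zeta/T)$$
for some constant $T>0$, where $\psi$ is a convex solution of
$$\pi(\bar p+\nabla\psi)\det D^2\psi=e^{-\psi}$$
and $\bar p+\nabla\psi$ maps $\R^d$ onto the set of possible prices. This is the equation of moment maps and of toric K\"ahler--Einstein metrics, and its solution is unique up to translation (\citep{Berman,Cordero}). Hence the distribution of the price determines the impact of every order at every price, up to the single number $T$. For one asset the condition reads
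$$\gamma(p)=\frac{1}{T\pi(p)}\int_{y>p}(y-\bar p)\pi(y)dy,$$
so that $T\gamma$ is the Stein kernel of $\pi$ (\citep{Stein}). That moment maps produce Stein kernels in any dimension was observed in \citep{Fathi}.

Sufficiency follows from the argument behind Jarzynski's equality (\citep{Jarzynski,Crooks,Hatano}). The main contribution is necessity, and the hardest case is that of one asset. There we build a Carnot cycle out of purchases and sales, and we use a set of prices with distinct differences to run this cycle inside a time-homogeneous market. The perturbed markets have a large volatility on a very small set of prices. Some perturbation is needed: we give an example of a single market that is free of manipulation although its impact is not of the form above.

The paper is organized as follows. Section 2 describes the model. Section 3 shows that the impact above, which we call canonical, excludes manipulation. Section 4 constructs manipulations for every other impact. Section 5 combines both results and discusses uniqueness and existence of the canonical impact. Section 6 contains examples, and we close with some conclusions. Two technical lemmas are proved in the appendix.

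\section{Price impact model}

Let $\OO\subset\R^d$ be open and convex. We fix a smooth and strictly positive probability density $\pi$ on $\OO$ with finite second moment, and we write $\bar p$ for its mean. When the investor does not trade, the price follows
\begin{equation}\label{sde}
dP_t=\mu(P_t)dt+\sigma(P_t)dB_t,
\end{equation}
where $B$ is a Brownian motion of any finite dimension. The generator of this process is $A\varphi=\mu\cdot\nabla\varphi+\frac12\mathrm{tr}(\sigma\sigma^\top D^2\varphi)$.

\begin{definition}\label{market}
We say that $A$ is a \emph{market with distribution $\pi$} if $\mu$ and $\sigma$ are smooth on $\OO$, the matrix $\sigma\sigma^\top$ is positive definite, the solutions of \eqref{sde} stay in $\OO$ for all times, $\pi$ is invariant, and
\begin{equation}\label{growthA}
A|p|^2\leq C(1+|p|^2)
\end{equation}
for some $C>0$. The market is \emph{mean-reverting} if $A|p|^2\leq C-c|p|^2$ for some $C,c>0$. Its \emph{stationary law} is the law on $C([0,\infty),\R^d)$ of the solution with initial density $\pi$.
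\end{definition}

We write $\E_\rho$ when the initial price has distribution $\rho$, and $\E_p$ when it equals $p$.

\subsection{Impact function}

An order is a vector $\zeta\in\R^d$, whose positive entries are sales and whose negative entries are purchases. An \emph{impact function} is a smooth map $\alpha:\R^d\times\OO\to\OO$ such that $\alpha(0,p)=p$ and
\begin{align}
&\alpha(\zeta_1,\alpha(\zeta_2,p))=\alpha(\zeta_1+\zeta_2,p),\label{group}\\
&v\cdot\gamma(p)v>0\textrm{ for }v\neq0,\textrm{ where }\gamma(p)=-D_\zeta\alpha(0,p),\label{mono}\\
&|\alpha(\zeta,p)|\leq C(1+|p|)\textrm{ for }|\zeta|\leq1.\label{growthalpha}
\end{align}
Condition \eqref{group} is the vector form of the assumption in \citep{Junca}. It extends \eqref{growthalpha} to any bounded set of orders. We do not assume that $\gamma$ is symmetric.

Fix $p_*\in\OO$ and let $h(q)=\alpha(-q,p_*)$.

\begin{lemma}\label{chart}
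The map $h$ is a diffeomorphism from $\R^d$ onto $\OO$, and
$$\alpha(\zeta,h(q))=h(q-\zeta),\qquad Dh(q)=\gamma(h(q)).$$
\end{lemma}
\begin{proof}
Both identities follow from \eqref{group}. By \eqref{mono} we have $(q'-q)\cdot(h(q')-h(q))>0$ for $q\neq q'$, so $h$ is injective, and $Dh$ is invertible. The same holds for any choice of $p_*$, so all orbits of the action $\alpha$ are open. They partition the connected set $\OO$, hence there is only one.
\end{proof}

We will often work with $Q_t=h^{-1}(P_t)$, on which orders act as translations. Its stationary density is
\begin{equation}\label{defU}
e^{-U(q)}=\pi(h(q))\det Dh(q),
\end{equation}
and this defines a smooth function $U$ on $\R^d$.

\begin{definition}
The impact function is \emph{canonical} for $\pi$, with \emph{temperature} $T>0$, if
\begin{equation}\label{canon}
h(q)=\bar p+T\nabla U(q)\quad\textrm{for all }q\in\R^d.
\end{equation}
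\end{definition}

For $\varphi\in C_c^\infty(\OO)$, the chain rule and an integration by parts give
$$\int_\OO\gamma^\top\nabla\varphi\,\pi\,dp=\int_{\R^d}\nabla(\varphi\circ h)e^{-U}dq=\int_{\R^d}(\varphi\circ h)\nabla U\,e^{-U}dq.$$
Therefore \eqref{canon} does not depend on $p_*$, and it is equivalent to
\begin{equation}\label{stein}
T\sum_{i=1}^d\frac{\partial}{\partial p_i}(\pi\gamma_{ij})=-(p_j-\bar p_j)\pi,\qquad j=1,\dots,d.
\end{equation}
A matrix field $T\gamma$ with this property is called a Stein kernel of $\pi$.

\begin{lemma}\label{constant}
If $D^2U=c\,Dh$ for a constant $c\in\R$, then $\alpha$ is canonical.
\end{lemma}
\begin{proof}
If $c\leq0$, then $U$ is concave by \eqref{mono}. It then lies below an affine function and $e^{-U}$ is not integrable. Hence $c>0$ and $\nabla U=ch+c_0$ for some vector $c_0$. Since $\pi$ has a first moment, $e^{-U}$ belongs to $W^{1,1}(\R^d)$, so the integral of its gradient vanishes. This gives $c_0=-c\bar p$, and \eqref{canon} holds with $T=1/c$.
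\end{proof}

\subsection{Round trips}

A \emph{schedule} is a finite deterministic sequence $\nu=(\tau_n,\zeta_n)_{1\leq n\leq M}$ with $0\leq\tau_1\leq\dots\leq\tau_M<\infty$. It is a \emph{round trip} if $\sum_n\zeta_n=0$. Between orders the price follows \eqref{sde}. The $n$-th order moves it from $P_n^-$ to $P_n^+=\alpha(\zeta_n,P_n^-)$, and simultaneous orders are applied one after another. As in \citep{Junca}, each order is executed at the post-trade price and pays a fixed cost $k\geq0$. The revenue is then
$$R(\nu)=\sum_{n=1}^M(\zeta_n\cdot P_n^+-k).$$

\begin{definition}
A \emph{manipulation} is a round trip with $\E_\pi[R(\nu)]>0$ for $k=0$. A market without manipulations is called \emph{free of manipulation}.
\end{definition}

It is convenient to consider also the revenue obtained when the orders are split into infinitesimal pieces:
$$W(\zeta,p)=\int_0^1\zeta\cdot\alpha(s\zeta,p)ds,\qquad\bar R(\nu)=\sum_{n=1}^MW(\zeta_n,P_n^-).$$
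By \eqref{growthA}, Gronwall's lemma and \eqref{growthalpha}, we have
\begin{equation}\label{moment}
\E_p\Big[R(\nu)^2+\bar R(\nu)^2+\sum_n\big(|P_n^-|^2+|P_n^+|^2\big)\Big]\leq C_\nu(1+|p|^2),
\end{equation}
where $C_\nu$ depends on the market only through the constant in \eqref{growthA}.

\begin{lemma}\label{split}
We always have $R(\nu)\leq\bar R(\nu)$. If $\nu$ is a round trip with $\E_\pi[\bar R(\nu)]>0$, then there is a manipulation with the same trading dates.
\end{lemma}
\begin{proof}
By \eqref{mono}, the function $s\mapsto\zeta\cdot\alpha(s\zeta,p)$ is non-increasing, which gives the first claim. Let $\nu^m$ be obtained by splitting each order into $m$ equal simultaneous orders. For $k=0$, comparing a monotone function with its Riemann sums gives
$$0\leq\bar R(\nu)-R(\nu^m)\leq\frac1m\sum_n\zeta_n\cdot(P_n^--P_n^+).$$
By \eqref{moment}, $\nu^m$ is a manipulation for large $m$.
\end{proof}

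\begin{remark}
The process $P$ may also be read as the deviation of the quoted price from a fundamental value. Adding to the price a martingale that is not affected by the orders does not change the expected revenue of any round trip.
\end{remark}

\section{Canonical impact}

We first show that the canonical impact excludes manipulation, whatever the dynamics are. We denote by $\mathcal{H}(\rho|\pi)$ the relative entropy of $\rho$ with respect to $\pi$.

\begin{theorem}\label{suff}
Let $\alpha$ be canonical for $\pi$ with temperature $T$. In every market with distribution $\pi$, for every $k\geq0$ and every round trip $\nu$,
\begin{equation}\label{jarz}
\E_\pi\big[e^{R(\nu)/T}\big]\leq\E_\pi\big[e^{\bar R(\nu)/T}\big]=1.
\end{equation}
In particular, the market is free of manipulation and $\PP_\pi(R(\nu)\geq r)\leq e^{-r/T}$. For any initial distribution $\rho$ with finite second moment, $\E_\rho[R(\nu)]\leq T\mathcal{H}(\rho|\pi)$.
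\end{theorem}
\begin{proof}
We follow the argument of \citep{Jarzynski,Crooks,Hatano}. By \eqref{canon},
$$W(\zeta,h(q))=\bar p\cdot\zeta+T\big(U(q)-U(q-\zeta)\big).$$
Hence, for any measurable $g\geq0$,
$$\int_\OO e^{(W(\zeta,p)-\bar p\cdot\zeta)/T}g(\alpha(\zeta,p))\pi(p)dp=\int_{\R^d}g(h(q-\zeta))e^{-U(q-\zeta)}dq=\int_\OO g\pi\,dp.$$
We use this identity at each order, and the Markov property and the invariance of $\pi$ between orders. By induction on $n$ we obtain
$$\E_\pi\Big[\exp\Big(\frac1T\sum_{i\leq n}\big(W(\zeta_i,P_i^-)-\bar p\cdot\zeta_i\big)\Big)g(P_n^+)\Big]=\int_\OO g\pi\,dp$$
for all such $g$. Taking $n=M$ and $g=1$, and using Lemma \ref{split}, we get \eqref{jarz}. The next two claims follow from the inequalities of Jensen and Markov. Finally, $\PP_\rho$ has relative entropy $\mathcal{H}(\rho|\pi)$ with respect to $\PP_\pi$, so the entropy inequality gives $\E_\rho[R/T]\leq\mathcal{H}(\rho|\pi)+\log\E_\pi[e^{R/T}]$.
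\end{proof}

An investor who does use information can make a profit, and the temperature limits its size. The following bound is of the same type as those in \citep{Sagawa,Touzo}.

\begin{cor}
Let $\alpha$ be canonical for $\pi$ with temperature $T$, and consider a market with distribution $\pi$. Let $\nu$ be an adapted strategy whose realization belongs to a countable set of round trips $\{\nu_i\}$, with probabilities $w_i>0$ under $\PP_\pi$. If $\sum_iw_i\log(1/w_i)$ is finite, then
$$\E_\pi[R(\nu)]\leq T\sum_iw_i\log(1/w_i).$$
\end{cor}
\begin{proof}
By pathwise uniqueness, $R(\nu)=R(\nu_i)$ a.s.\ on the event $\{\nu=\nu_i\}$. On this event, the inequality $\log z\leq z-1$ gives
$$\frac{R(\nu)}{T}\leq\log\frac1{w_i}+\sum_jw_je^{R(\nu_j)/T}-1.$$
Now take expectations and use \eqref{jarz}.
\end{proof}

The canonical impact also satisfies the fluctuation-dissipation relation of \citep{Kubo}: the impact of a small order decays like the autocovariance of the unperturbed price.

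\begin{prop}\label{fdt}
Let $\alpha$ be canonical for $\pi$ with temperature $T$, and consider a market with distribution $\pi$. Let $P^\zeta$ be the price after a single order $\zeta$ at time $0$. Then, for all $t\geq0$,
$$D_\zeta\E_\pi[P^\zeta_t]\big|_{\zeta=0}=-\frac1T\,\mathrm{Cov}_\pi(P^0_t,P^0_0).$$
\end{prop}
\begin{proof}
Let $m(q)=\E_{h(q)}[P^0_t]$, so that $|m|\leq C(1+|h|)$ and $\E_\pi[P_t^\zeta]=\int m(q)e^{-U(q+\zeta)}dq$. The derivative of the integrand is
$$-T^{-1}m(q)\big(h(q+\zeta)-\bar p\big)^\top e^{-U(q+\zeta)}.$$
By \eqref{growthalpha}, for $|\zeta|\leq1$ it is bounded by the translate by $\zeta$ of the integrable function $C(1+|h|^2)e^{-U}$. Translations are continuous in $L^1$, so we can differentiate under the integral sign.
\end{proof}

\section{Non-canonical impact}

This section is devoted to the proof of the following theorem.

\begin{theorem}\label{nec}
Suppose that $\alpha$ is not canonical for $\pi$, and let $A$ be any market with distribution $\pi$. Then there are markets $A_m$ with distribution $\pi$ such that:
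\begin{enumerate}
\item[(i)] $A_m=A$ outside a compact set whose Lebesgue measure tends to $0$.
\item[(ii)] The stationary law of $A_m$ converges weakly to that of $A$.
\item[(iii)] $A_m$ admits a manipulation that ends before time $1/m$.
\item[(iv)] If $A$ is mean-reverting, then there is $k_m>0$ such that, in the market $A_m$, the supremum of $\E_p[R(\nu)]$ over all round trips is infinite for every $k\leq k_m$ and every $p\in\OO$.
\end{enumerate}
\end{theorem}

\subsection{Local perturbations}

Let $Z$ be a smooth vector field with compact support in $\OO$, and define
$$L_Z\varphi=\frac1\pi\,\mathrm{div}\big(\pi Z\,(Z\cdot\nabla\varphi)\big).$$
This is the generator of a diffusion with volatility $\sqrt2Z$ and a smooth drift, and both vanish outside the support of $Z$. It is characterized by the identity
\begin{equation}\label{form}
\int gL_Z\varphi\,\pi\,dp=-\int(Z\cdot\nabla g)(Z\cdot\nabla\varphi)\pi\,dp
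\end{equation}
for smooth $g$ and $\varphi$. This identity is invariant under changes of coordinates. We can therefore specify $Z$ in the variable $q$, and then the same formulas hold with $e^{-U}$ in place of $\pi$.

The operator $L_Z$ is degenerate, so it is not a market, but schedules and revenues make sense for it. We say that $Z$ is \emph{profitable} if some round trip has $\E_\pi[\bar R]>0$ when the price follows $L_Z$ between orders. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{speed}
Let $A$ be a market with distribution $\pi$. For every $\theta>0$, the operator $A+\theta L_Z=A+L_{\sqrt\theta Z}$ is a market with distribution $\pi$, and it is mean-reverting if $A$ is. If $Z$ is profitable, then for all large $\theta$ this market admits a manipulation, whose duration is $O(1/\theta)$.
\end{lemma}

\begin{lemma}\label{close}
Let $A$ be a market with distribution $\pi$ and let $\Gamma\subset\OO$ be finite. Suppose that each neighborhood of $\Gamma$ contains the support of $Z_m$ for all large $m$. Then the stationary law of $A+L_{Z_m}$ converges weakly to that of $A$.
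\end{lemma}

No bound on the size of $Z_m$ is needed in Lemma \ref{close}. Thus, the main step is the following statement, which does not involve $A$.

\begin{prop}\label{key}
If $\alpha$ is not canonical, then there is a finite set $\Gamma\subset\OO$ such that each neighborhood of $\Gamma$ contains the support of a profitable vector field.
\end{prop}

We will only use concatenations of \emph{elementary round trips}, in which the investor buys $x\in\R^d$, holds it for a time $t$ and then sells it. Define
$$F_x(y)=\int_0^1x\cdot h(y+sx)ds.$$
Let $Y$ be $Q$ minus the current holding, so that orders do not move $Y$. The purchase costs $F_x(Y_0)$ and the sale yields $F_x(Y_t)$. Hence an elementary round trip has
\begin{equation}\label{elem}
\bar R=F_x(Y_t)-F_x(Y_0).
\end{equation}

\subsection{Several assets}

\begin{proof}[Proof of Proposition \ref{key} for $d\geq2$]
We claim that there are $q_0,v,e\in\R^d$ such that
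\begin{equation}\label{sign}
\big(e\cdot D^2U(q_0)v\big)\big(e\cdot Dh(q_0)^\top v\big)<0.
\end{equation}
Suppose not. For $v\neq0$ the vector $Dh(q)^\top v$ is not zero, and letting $e$ vary we see that $D^2U(q)v$ must be a multiple of it. Thus every $v\neq0$ is an eigenvector of $(Dh(q)^\top)^{-1}D^2U(q)$, and this matrix equals $c(q)I$ for a smooth scalar function $c$. Since $D^2U$ is symmetric, transposition gives $D^2U=c\,Dh$. The map $G=\nabla U\circ h^{-1}$ therefore satisfies $DG=\tilde cI$, where $\tilde c=c\circ h^{-1}$. Given $j$, choose $i\neq j$. Then
$$\partial_j\tilde c=\partial_j\partial_iG_i=\partial_i\partial_jG_i=0.$$
So $c$ is constant, and $\alpha$ is canonical by Lemma \ref{constant}. This contradiction proves the claim.

Let $Z=\chi e$, where $\chi\not\equiv0$ is smooth and supported in a ball around $q_0$. We take the ball so small that \eqref{sign} holds at all of its points. Right after a purchase of $x$, the density of $Q$ is $e^{-U(q-x)}$. Apply Dynkin's formula to \eqref{elem}, and use \eqref{form} with $g=e^{U(q)-U(q-x)}$ and $\varphi=F_x(q-x)$. We obtain
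$$\frac{d}{dt}\E_\pi[\bar R]\Big|_{t=0}=-\int\big[Z\cdot(\nabla U(q)-\nabla U(q-x))\big]\big[Z\cdot\nabla F_x(q-x)\big]e^{-U(q-x)}dq.$$
For $x=\epsilon v$ the right hand side equals
$$-\epsilon^2\int\chi^2\,(e\cdot D^2U\,v)(e\cdot Dh^\top v)\,e^{-U}dq+O(\epsilon^3),$$
which is positive for small $\epsilon$. For such $\epsilon$ and small $t$ we have $\E_\pi[\bar R]>0$. Hence we can take $\Gamma=\{h(q_0)\}$.
\end{proof}

\subsection{Single asset}

For $d=1$ the previous argument only detects points where $U''<0$, and we need a different construction. We start with a deterministic model for the density of $Y$ in a very short interval.

A \emph{state} is a bounded function $r$ on $(0,3)$, defined up to null sets. Consider the cells $I_1=(0,1)$, $I_2=(1,2)$ and $I_3=(2,3)$. A \emph{step} is a pair $(J,q)$, where $q\in\R$ and $J$ is a cell, $(0,2)$ or $(1,3)$. It transforms $r$ into the state $\tilde r$ that equals $r$ outside $J$ and is given by
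\begin{equation}\label{step}
\tilde r(z)=\frac1{|J|}\int_Jr-U'(q)(z-z_J),\qquad z\in J,
\end{equation}
where $z_J$ is the midpoint of $J$. The \emph{gain} of the step is
\begin{equation}\label{gain}
\big(h(q)-h(0)\big)\int_Jz\,\big(\tilde r(z)-r(z)\big)dz.
\end{equation}

\begin{lemma}\label{carnot}
Let $d=1$ and suppose that $\alpha$ is not canonical. There is a finite list of steps with the following property. If $G_N$ is the total gain of $N$ consecutive runs of the list, starting from $r^0(z)=-U'(0)z$, then $G_N\to+\infty$.
\end{lemma}
\begin{proof}
By Lemma \ref{constant}, the continuous function $U''/h'$ is not constant, so it takes two different nonzero values, say at $a_1$ and $a_2$. Let $u_0=U'(a_1)$ and $v_0=U'(a_2)$, and let $\kappa_i$ be the inverse of the restriction of $U'$ to a small neighborhood of $a_i$. Define
$$\Psi(q)=\int_0^q(h(y)-h(0))U''(y)dy,\qquad\Phi_i=\Psi\circ\kappa_i.$$
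Then $\Phi_i'=h\circ\kappa_i-h(0)$, and therefore
\begin{equation}\label{twotemp}
\Phi_1''(u_0)=\frac{h'(a_1)}{U''(a_1)}\neq\frac{h'(a_2)}{U''(a_2)}=\Phi_2''(v_0).
\end{equation}
These two numbers play the role of the two temperatures in a Carnot cycle.

Strokes: Fix an integer $m$. A stroke on $J$ from $q$ to $q'$ consists of the steps $(J,q^i)$ for $i=1,\dots,m$, where $q^i=q+\frac im(q'-q)$. Suppose that before the stroke the state is affine on $J$ with slope $-U'(q)$. Since $\int_Jz(z-z_J)dz=|J|^3/12$, the gain of the stroke is
$$-\frac{|J|^3}{12}\sum_{i=1}^m\big(h(q^i)-h(0)\big)\big(U'(q^i)-U'(q^{i-1})\big).$$
As $m\to\infty$ it converges to $-\frac{|J|^3}{12}(\Psi(q')-\Psi(q))$. The final state does not depend on $m$.

Moves: Let $r_1,r_2,r_3$ be the means of $r$ over the cells, and put $u=r_1-r_2$ and $v=r_2-r_3$. We say that $r$ is at rest if it is affine with slope $-U'(0)$ on each cell. A state at rest is determined by $u$, $v$ and $\int r$, and steps preserve $\int r$. Start from a state at rest, and let $u$ and $u'$ be close to $u_0$. A left move consists of the following strokes:
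\begin{enumerate}
\item Strokes on $I_1$ and on $I_2$ from $0$ to $\kappa_1(u)$. After them the slope is $-u$ on both cells and $r_1-r_2=u$, so the state is affine on $(0,2)$.
\item A stroke on $(0,2)$ from $\kappa_1(u)$ to $\kappa_1(u')$.
\item Strokes on $I_1$ and on $I_2$ from $\kappa_1(u')$ to $0$.
\end{enumerate}
The state is again at rest, and $r_1+r_2$ and $r_3$ have not changed. Hence $(u,v)$ has become $(u',v-\frac12(u'-u))$. As $m\to\infty$, the gain of the move converges to
$$-\tfrac2{12}\Phi_1(u)-\tfrac8{12}\big(\Phi_1(u')-\Phi_1(u)\big)+\tfrac2{12}\Phi_1(u')=-\tfrac12\big(\Phi_1(u')-\Phi_1(u)\big).$$
A right move is defined in the same way with $I_2$, $I_3$, $(1,3)$ and $\kappa_2$, for $v$ and $v'$ close to $v_0$. It takes $(u,v)$ to $(u-\frac12(v'-v),v')$, and its limiting gain is $-\frac12(\Phi_2(v')-\Phi_2(v))$.

The cycle: Let $r^*$ be the state at rest with $(u,v)=(u_0,v_0)$ and $\int r^*=\int r^0$. For small $\delta>0$ and $\eta=\pm\delta$, make a left, a right, a left and a right move along
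\begin{align*}
(u_0,v_0)&\to(u_0+2\delta,\,v_0-\delta)\to(u_0+2\delta-\eta,\,v_0-\delta+2\eta)\\
&\to(u_0-\eta,\,v_0+2\eta)\to(u_0,v_0).
\end{align*}
This returns exactly to $r^*$. The limiting gain is
\begin{align*}
&-\tfrac12\big[\Phi_1(u_0+2\delta)-\Phi_1(u_0)+\Phi_1(u_0-\eta)-\Phi_1(u_0+2\delta-\eta)\big]\\
&-\tfrac12\big[\Phi_2(v_0-\delta+2\eta)-\Phi_2(v_0-\delta)+\Phi_2(v_0)-\Phi_2(v_0+2\eta)\big]\\
&\qquad=\delta\eta\big(\Phi_2''(v_0)-\Phi_1''(u_0)\big)+O(\delta^3).
\end{align*}
By \eqref{twotemp}, we can choose $\delta$ and the sign of $\eta$ so that this is positive. We then fix $m$ large. This gives a finite list of steps that maps $r^*$ to itself with a gain $g>0$.

Convergence to the cycle: When the same step is applied to two states, their difference is replaced on $J$ by its mean. The difference $r^0-r^*$ is constant on each cell and has integral zero. On the plane formed by such functions, a step on a cell acts as the identity. The steps on $(0,2)$ and on $(1,3)$ act as the orthogonal projections onto the lines spanned by $(1,1,-2)$ and $(-2,1,1)$. These lines are different, so one run of the list is a strict contraction of the plane. Hence, starting from $r^0$, the state after $N$ runs converges to $r^*$. The gain of a run is continuous in its initial state, so $G_N/N\to g$.
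\end{proof}

It remains to carry out these steps by trading. The investor cannot switch the noise on and off. Instead, we reserve a small window of prices for each step, and the investor moves the relevant part of the distribution into that window. While she does so, the other windows act on other parts of the distribution. We will place the windows so that these side effects are paid for only once.

\begin{proof}[Proof of Proposition \ref{key} for $d=1$]
Let $(J_j,q_j)_{1\leq j\leq n}$ be the list given by Lemma \ref{carnot}, and fix $D>\max_j|q_j|$.

Choice of the parameters: Let $K\subset[-2D-3,2D+3]$ be an interval of length at most $2w$, with $w\leq1$, and let $|x|\leq D$. Let $\tilde\rho$ be the multiple of $e^{-U(\cdot+x)}$ that has the same integral over $K$ as $e^{-U}$. Both functions are Lipschitz on $K$, uniformly in $K$ and $x$, so they differ by $O(w)$ there. The oscillation of $F_x$ on $K$ is also $O(w)$. Hence
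\begin{equation}\label{side}
\Big|\int_KF_x\,(\tilde\rho-e^{-U})dy\Big|\leq C_0w^3,
\end{equation}
where $C_0$ depends only on $D$, $U$ and $h$. Choose $N$ such that
\begin{equation}\label{beat}
e^{-U(0)}G_N>n^2C_0.
\end{equation}
For fixed $N$, the gain $G_N$ is a continuous function of $(q_1,\dots,q_n)$. We move this point slightly, keeping \eqref{beat} and $|q_j|<D$, so that
\begin{equation}\label{sidon}
\textrm{the numbers }q_i-q_j,\ i\neq j,\textrm{ are nonzero and pairwise different.}
\end{equation}
This is possible because \eqref{sidon} fails only on finitely many hyperplanes. From now on $N$ and the $q_j$ are fixed. Define
$$K_{ij}=q_i-q_j+wJ_i.$$
Note that $K_{jj}=wJ_j\subset(0,3w)$. By \eqref{sidon}, for small $w$ the intervals $K_{ij}$ with $i\neq j$ are pairwise disjoint and disjoint from $(0,3w)$, and the windows $q_i+wJ_i$ have disjoint closures.

The vector field and the round trip: Let $Z\geq0$ be a smooth function that is positive exactly on the union of the open windows $q_i+wJ_i$. Outside the windows, the diffusion with generator $L_Z$ does not move. Inside a window its scale density is $e^UZ^{-2}$, which is not integrable at either endpoint, and its speed density is $e^{-U}$. Therefore it stays in that window and is positive recurrent. Its distribution converges in total variation to the normalized restriction of $e^{-U}$ to the window (Chapter 23 in \citep{Kallenberg}).

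The investor makes $Nn$ consecutive elementary round trips, each of duration $t$. In the $l$-th one she holds $q_j$ shares, where $j=j(l)\in\{1,\dots,n\}$ is congruent to $l$ modulo $n$. During this period $Y=Q-q_j$ moves only within the intervals $K_{1j},\dots,K_{nj}$. By induction, as $t\to\infty$, the distribution of $Y$ at the end of the $l$-th period converges in total variation to a density $\rho_l$. Here $\rho_0=e^{-U}$, and $\rho_l$ is obtained from $\rho_{l-1}$ by redistributing the mass of each $K_{ij}$ in proportion to $e^{-U(y+q_j)}$. Since $Y$ moves only within a bounded set, \eqref{elem} gives
\begin{equation}\label{total}
\lim_{t\to\infty}\E_\pi[\bar R]=\sum_{l=1}^{Nn}\sum_{i=1}^n\int_{K_{ij(l)}}F_{q_{j(l)}}\,(\rho_l-\rho_{l-1})dy.
\end{equation}

Terms with $i\neq j(l)$: For $i\neq j$, the interval $K_{ij}$ meets none of the other intervals. So the density on it can change only in the periods with $j(l)=j$. In the first of these it changes from $e^{-U}$ to a multiple of $e^{-U(\cdot+q_j)}$, and in the later ones it already has this form and does not change. By \eqref{side}, the sum of all these terms is at least $-n^2C_0w^3$.

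Terms with $i=j(l)$: Let $r^l$ be the state after $l$ steps, starting from $r^0$. We claim that, uniformly for almost every $z\in(0,3)$,
\begin{equation}\label{expand}
\rho_l(wz)=e^{-U(0)}\big(1+wr^l(z)+O(w^2)\big),\qquad0\leq l\leq Nn.
\end{equation}
For $l=0$ this is Taylor's formula. In period $l$, with $j=j(l)$, the only part of $(0,3w)$ that is affected is $wJ_j$. For $z\in J_j$, the new value $\rho_l(wz)$ is the mean of $\rho_{l-1}$ over $wJ_j$ multiplied by
$$\frac{e^{-U(q_j+wz)}}{|J_j|^{-1}\int_{J_j}e^{-U(q_j+wz')}dz'}=1-wU'(q_j)(z-z_{J_j})+O(w^2).$$
Comparing with \eqref{step}, we obtain \eqref{expand} by induction. Now, $F_{q_j}'(0)=h(q_j)-h(0)$, and $\rho_l-\rho_{l-1}$ has integral zero over $wJ_j$. Hence
$$\int_{wJ_j}F_{q_j}(\rho_l-\rho_{l-1})dy=w^3e^{-U(0)}\big(h(q_j)-h(0)\big)\int_{J_j}z\,(r^l-r^{l-1})dz+O(w^4).$$
By \eqref{gain}, these terms add up to $w^3e^{-U(0)}G_N+O(w^4)$.

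We conclude that \eqref{total} is at least $w^3(e^{-U(0)}G_N-n^2C_0)+O(w^4)$. By \eqref{beat} this is positive for every small $w$, and then $\E_\pi[\bar R]>0$ for large $t$. As $w\to0$ the windows shrink to the points $q_i$, so we can take $\Gamma=\{h(q_1),\dots,h(q_n)\}$.
\end{proof}

\subsection{Approximating markets}

\begin{proof}[Proof of Theorem \ref{nec}]
By Proposition \ref{key} there are profitable fields $Z_m$ supported within distance $1/m$ of a finite set. Let $A_m=A+\theta_mL_{Z_m}$. By Lemma \ref{speed} this is a market with distribution $\pi$, and (iii) holds if $\theta_m$ is large enough. Property (i) is clear, and (ii) follows from Lemma \ref{close}.

To prove (iv), fix $m$ and a manipulation $\nu$ in $A_m$. Let $g(p)=\E_p[R(\nu)]$ and $g_0=\int g\pi\,dp$. Since $\nu$ has finitely many orders, $g_0>0$ for all $k$ up to some $k_m>0$. By \eqref{moment}, $|g(p)|\leq C(1+|p|)$. Let $\rho$ be any distribution with finite second moment. The transition probabilities of $A_m$ have positive densities. By Doob's theorem (see \citep{Kulik}), the distribution of the unperturbed price $P_t$ under $\PP_\rho$ then converges to $\pi$ in total variation. Since $A_m$ is mean-reverting, we also have $\sup_t\E_\rho|P_t|^2<\infty$. It follows that $\E_\rho[g(P_t)]\to g_0$.

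Thus, by waiting long enough and then executing $\nu$, the investor earns at least $g_0/2$ in expectation. By \eqref{moment}, she leaves behind a price with finite second moment. Starting from $\rho=\delta_p$ and repeating this, we obtain round trips with arbitrarily large expected revenue.
\end{proof}

\section{Characterization of the impact function}

We can now put both parts together.

\begin{theorem}\label{main}
Let $\alpha$ be an impact function and let $A$ be any market with distribution $\pi$. The following are equivalent:
\begin{enumerate}
\item[(i)] The stationary law of $A$ has a weak neighborhood such that every market with distribution $\pi$ and stationary law in that neighborhood is free of manipulation.
\item[(ii)] For some $\epsilon>0$, every market with distribution $\pi$ that agrees with $A$ outside a set of measure less than $\epsilon$ is free of manipulation.
\item[(iii)] Every market with distribution $\pi$ is free of manipulation.
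\item[(iv)] $\alpha$ is canonical for $\pi$.
\item[(v)] There are $T>0$ and a smooth convex function $\psi$ such that $\bar p+\nabla\psi$ is a diffeomorphism from $\R^d$ onto $\OO$,
\begin{equation}\label{MA}
\pi(\bar p+\nabla\psi)\det D^2\psi=e^{-\psi},
\end{equation}
and
\begin{equation}\label{formula}
\alpha\big(\zeta,\bar p+\nabla\psi(y)\big)=\bar p+\nabla\psi(y-\zeta/T)\quad\textrm{for all }\zeta,y\in\R^d.
\end{equation}
\end{enumerate}
The constant $T$ in (v) is the temperature of $\alpha$.
\end{theorem}
\begin{proof}
By Theorem \ref{suff}, (iv) implies (iii), which clearly implies (i) and (ii). By Theorem \ref{nec}, each of (i) and (ii) implies (iv).

Assume (iv) and let $\psi(y)=U(Ty)-d\log T$. Then $\bar p+\nabla\psi(y)=h(Ty)$, so $\psi$ is convex by \eqref{mono}. Equation \eqref{MA} follows from \eqref{defU}, and the rest of (v) follows from Lemma \ref{chart}. Conversely, assume (v) and take $p_*=\bar p+\nabla\psi(0)$. Then $h(q)=\bar p+\nabla\psi(q/T)$, and \eqref{defU} and \eqref{MA} give $U(q)=\psi(q/T)+d\log T$. Hence \eqref{canon} holds.
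\end{proof}

We say that $\alpha$ is \emph{stable} when (i) holds. To see that stability determines $\alpha$, we use two known results.

\begin{itemize}
\item By Theorem 2 in \citep{Cordero}, a centered probability measure on $\R^d$ that is not supported in a hyperplane is the image of $e^{-\psi}dy$ under $\nabla\psi$ for at most one convex function $\psi:\R^d\to\R$, up to translations of the variable.
\item Let $K$ be a convex body with $0$ in its interior, and let $g$ be a smooth positive function on $\R^d$ with $\int_Kp\,g(p)dp=0$. By Theorem 1.1 in \citep{Berman}, the equation $g(\nabla\psi)\det D^2\psi=e^{-\psi}$ has a smooth convex solution whose gradient is a diffeomorphism from $\R^d$ onto the interior of $K$.
\end{itemize}

\begin{theorem}\label{unique}
For each $T>0$ there is at most one canonical impact function for $\pi$ with temperature $T$, and changing $T$ only rescales the orders. Such a function exists in each of the following cases:
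\begin{enumerate}
\item[(a)] $\OO$ is bounded and $\pi$ is the restriction of a smooth positive function on $\R^d$.
\item[(b)] $d=1$ and the function
$$S(p)=\frac1{\pi(p)}\int_{y\in\OO,\,y>p}(y-\bar p)\pi(y)dy$$
satisfies $S(p)\leq C(1+|p|)$.
\end{enumerate}
When $d=1$, a canonical impact function always has $\gamma=S/T$.
\end{theorem}
\begin{proof}
Equation \eqref{MA} says that $\nabla\psi$ maps $e^{-\psi}dy$ to the centered version of $\pi$. Hence $\psi$ is unique up to translation and does not depend on $T$. Translations do not affect \eqref{formula}, and this proves the first claim.

In case (a), we obtain $\psi$ from the theorem of \citep{Berman} and define $\alpha$ by \eqref{formula}. Then \eqref{group} is clear, \eqref{mono} holds because $D^2\psi$ is positive definite, and \eqref{growthalpha} holds because $\OO$ is bounded.

In case (b), the function $S$ is smooth and positive, and $\pi S$ tends to $0$ at both ends of $\OO$. A solution of $\dot p=S(p)$ is bounded on bounded time intervals, by linear growth. Along it, the derivative of $\log(\pi S)$ is $\bar p-p$, so the solution cannot reach an endpoint of $\OO$ in finite time. Therefore $-S/T$ generates a complete flow $\alpha$, which satisfies \eqref{growthalpha} by Gronwall's lemma. It also satisfies \eqref{stein}, so it is canonical.

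Finally, let $d=1$ and let $\alpha$ be canonical. Then $U$ is convex and $e^{-U}$ is integrable, so $\pi\gamma=e^{-U}\circ h^{-1}$ tends to $0$ at the ends of $\OO$. Integrating \eqref{stein} we get $\gamma=S/T$.
\end{proof}

\section{Examples}

Given $\alpha$, equation \eqref{canon} can be solved for $U$. This identifies all distributions for which a given impact function is stable.

\subsection{Linear and exponential impact}

These are the two impact functions proposed in \citep{Junca}. First, let $\OO=\R^d$ and $\alpha(\zeta,p)=p-\Lambda\zeta$, where $\Lambda$ satisfies \eqref{mono}. By \eqref{canon}, this impact is stable if and only if $\Lambda$ is symmetric and $\pi$ is Gaussian with covariance matrix $T\Lambda$ for some $T>0$. Conversely, by Theorem \ref{unique}, no nonlinear impact is stable for a Gaussian distribution.

Now let $\OO=(0,\infty)$ and $\alpha(\zeta,p)=pe^{-\lambda\zeta}$, so that $\gamma(p)=\lambda p$. Then \eqref{stein} holds if and only if
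$$\pi(p)\propto p^{\frac{\bar p}{\lambda T}-1}e^{-\frac{p}{\lambda T}}.$$
Hence exponential impact is stable exactly for gamma distributions.

Thus linear impact belongs with the Ornstein--Uhlenbeck process, and exponential impact with the Cox--Ingersoll--Ross process under Feller's condition. Both are cases of one rule. A one-dimensional market satisfies $(\pi\sigma^2/2)'=\mu\pi$. If $\mu(p)=\kappa(\bar p-p)$, it follows from \eqref{stein} that an impact function with
$$\gamma(p)=\frac{\sigma(p)^2}{2\kappa T}$$
is canonical. In this case the marginal impact is proportional to the local variance.

\subsection{Logarithmic scoring rule}

Let $\OO=\{p:p_i>0,\ \sum_ip_i<1\}$ and write $p_0=1-\sum_ip_i$. The logarithmic scoring rule of \citep{Hanson}, which is used in prediction markets, corresponds to
$$h_i(q)=\frac{e^{q_i/b}}{1+\sum_je^{q_j/b}},\qquad b>0.$$
Here \eqref{canon} means that $e^{-U}$ is proportional to $\prod_{i=0}^dp_i^{b\bar p_i/T}$ at $p=h(q)$. Also, $\det Dh$ is proportional to $\prod_{i=0}^dp_i$. By \eqref{defU}, this rule is stable exactly for Dirichlet distributions, and their parameters are $b\bar p_i/T$.

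\subsection{An unstable market without manipulation}

The perturbations in Theorem \ref{main} cannot be omitted. Consider exponential impact and
$$dP_t=\kappa(\bar p-P_t)dt+\sigma P_tdB_t,\qquad\bar p>0,\quad2\kappa>\sigma^2>0.$$
This is a mean-reverting market with an inverse gamma distribution, so the impact is not canonical. Let $m_n^\pm=\E_\pi[P_n^\pm]$ and $\Theta(m)=(m-\bar p\log m)/\lambda$. Since $W(\zeta,p)=p(1-e^{-\lambda\zeta})/\lambda$, we have
$$\E_\pi[W(\zeta_n,P_n^-)]-\bar p\,\zeta_n=\Theta(m_n^-)-\Theta(m_n^+).$$
The function $\Theta$ is convex with its minimum at $\bar p=m_1^-$. Between orders the mean moves monotonically towards $\bar p$, so $\Theta(m_{n+1}^-)\leq\Theta(m_n^+)$. Summing over $n$, every round trip satisfies
$$\E_\pi[\bar R]\leq\Theta(\bar p)-\Theta(m_M^+)\leq0.$$
The market is therefore free of manipulation. By Theorem \ref{nec}, it is nevertheless a limit in law of markets with the same distribution in which round trips earn unbounded expected revenue.

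\section{Conclusions}

The goal of this work was to decide which impact functions are compatible with a given stationary diffusion. Additivity of simultaneous orders is not enough to exclude profitable deterministic round trips. If their absence has to survive small changes in the law of the price that keep its stationary distribution, then there is at most one admissible impact function up to the scale of the orders, and it is given by the moment map of that distribution. When it exists, this impact works for all markets with that distribution, and the expected impact of a small order decays like the autocovariance of the price. These relations could be compared with data.

Several questions remain open. Our perturbations are small in law and in support, but not in the uniform norm, and we have not described the impact functions that are free of manipulation in one fixed market. Prices without a stationary distribution, such as geometric Brownian motion, are not covered. Finally, for $d\geq2$ our general existence result is limited to bounded domains and densities that are smooth and positive up to the boundary. It would be useful to know which other distributions admit a canonical impact function.

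\appendix
\section{Proofs of Lemmas \ref{speed} and \ref{close}}\label{app}

\begin{proof}[Proof of Lemma \ref{speed}]
The operator $A+\theta L_Z$ is obtained from \eqref{sde} by adding a smooth drift and the term $\sqrt{2\theta}Z(P_t)dB'_t$, where $B'$ is an independent Brownian motion. It is smooth and nondegenerate. Since $L_Z|p|^2$ is bounded, it inherits \eqref{growthA} from $A$, and also mean reversion when $A$ has it.

Let $K$ be the support of $Z$, and let $K'\subset\OO$ be a compact neighborhood of $K$. The coefficients are bounded on $K'$. Hence there is $\delta>0$ such that, from any point of $K$, the exit time from $K'$ exceeds $\delta$ with probability at least $1/2$. By the strong Markov property, only finitely many passages from $K$ to $\partial K'$ occur in a bounded time interval. Outside $K$ the process follows \eqref{sde}, which does not leave $\OO$. So the new process stays in $\OO$ for all times, and its martingale problem is well posed.

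By \eqref{form} and the invariance of $\pi$ for $A$, we have $\int(A+\theta L_Z)\varphi\,\pi\,dp=0$ for all $\varphi\in C_c^\infty(\OO)$. By Echeverr\'ia's theorem (Theorem 4.9.17 in \citep{Ethier}), this identity implies that the martingale problem has a stationary solution with marginal $\pi$. Hence $\pi$ is invariant.

Now let $\nu$ be a round trip with $\E_\pi[\bar R(\nu)]>0$ under $L_Z$. Executing its orders at the times $\tau_n/\theta$ in the market $A+\theta L_Z$ is the same as executing $\nu$ under $L_Z+\theta^{-1}A$. We realize these processes, and the one generated by $L_Z$, with the same initial price and the same Brownian motions. For $\theta\geq1$ the coefficients are locally Lipschitz, uniformly in $\theta$, and they converge locally uniformly as $\theta\to\infty$. Between orders, the limit process either stays in $K$ or does not move. By localization, Gronwall's lemma and the continuity of $\alpha$, it follows by induction on $n$ that $P_n^-$ and $P_n^+$ converge in probability. Therefore $\bar R(\nu)$ converges in probability as well.

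Condition \eqref{growthA} holds for $L_Z+\theta^{-1}A$ uniformly in $\theta\geq1$, so \eqref{moment} bounds $\bar R(\nu)$ in $L^2(\PP_\pi)$. Hence the expectations converge, and they are positive for large $\theta$. Lemma \ref{split} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{close}]
Let $P$ and $P^m$ be the stationary diffusions generated by $A$ and $A+L_{Z_m}$.

Suppose that $d\geq2$. A nondegenerate diffusion with smooth coefficients a.s.\ does not hit a given point different from its starting point (Chapter 11 in \citep{Friedman}). So on any bounded time interval $P$ stays at a positive distance from $\Gamma$. If we use the same initial value and the same $B$, then $P^m=P$ until $P$ enters the support of $Z_m$. Hence, a.s., $P^m=P$ on that interval for all large $m$.

Suppose now that $d=1$. We use the theory of scale and speed in Chapter 23 of \citep{Kallenberg}. A one-dimensional diffusion with an invariant probability is recurrent, and this probability is its normalized speed measure. Thus $A\varphi=\pi^{-1}(\pi a\varphi')'$ with $a=\frac12\sigma\sigma^\top$, and $A+L_{Z_m}$ has the same form with $a+Z_m^2$. The scale functions, normalized to vanish at $\bar p$, satisfy
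$$s'=\frac1{\pi a},\qquad s_m'=\frac1{\pi(a+Z_m^2)},$$
and they map $\OO$ onto $\R$. We have $0<s_m'\leq s'$, with equality outside the support of $Z_m$. Hence $s_m\to s$ uniformly, and $s_m^{-1}\to s^{-1}$ locally uniformly.

Let $\beta$ be a standard Brownian motion independent of $P_0$, with local times $\ell_u(\cdot)$. Then $P^m$ can be realized as
$$P^m_t=s_m^{-1}\big(s_m(P_0)+\beta_{C_m^{-1}(t)}\big),\qquad C_m(u)=\frac12\int_\OO\ell_u\big(s_m(p)-s_m(P_0)\big)\pi(p)dp,$$
and $P$ is realized in the same way with $s$ and the corresponding clock $C$. On bounded time intervals the local time is bounded and uniformly continuous, so $C_m\to C$ locally uniformly. The clock $C$ is continuous, strictly increasing and unbounded, so the inverses also converge locally uniformly. Therefore $P^m\to P$ locally uniformly a.s.
\end{proof}

\begin{thebibliography}{31}

\bibitem[Alfonsi et~al.(2016)]{AlfonsiKlock}
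A.~Alfonsi, F.~Kl\"ock, and A.~Schied.
\newblock Multivariate transient price impact and matrix-valued positive definite functions.
\newblock \emph{Math. Oper. Res.}, 41:914--934, 2016.

\bibitem[Alfonsi and Schied(2010)]{AlfonsiSchied}
A.~Alfonsi and A.~Schied.
\newblock Optimal trade execution and absence of price manipulations in limit order book models.
\newblock \emph{SIAM J. Financial Math.}, 1:490--522, 2010.

\bibitem[Becherer et~al.(2018)]{Becherer}
D.~Becherer, T.~Bilarev, and P.~Frentrup.
\newblock Optimal liquidation under stochastic liquidity.
\newblock \emph{Finance Stoch.}, 22:39--68, 2018.

\bibitem[Berman and Berndtsson(2013)]{Berman}
R.~J. Berman and B.~Berndtsson.
\newblock Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties.
\newblock \emph{Ann. Fac. Sci. Toulouse Math.}, 22:649--711, 2013.

\bibitem[Cordero-Erausquin and Klartag(2015)]{Cordero}
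D.~Cordero-Erausquin and B.~Klartag.
\newblock Moment measures.
\newblock \emph{J. Funct. Anal.}, 268:3834--3866, 2015.

\bibitem[Crooks(1998)]{Crooks}
G.~E. Crooks.
\newblock Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems.
\newblock \emph{J. Stat. Phys.}, 90:1481--1487, 1998.

\bibitem[Donier et~al.(2015)]{Donier}
J.~Donier, J.~Bonart, I.~Mastromatteo, and J.-P. Bouchaud.
\newblock A fully consistent, minimal model for non-linear market impact.
\newblock \emph{Quant. Finance}, 15:1109--1121, 2015.

\bibitem[Ethier and Kurtz(1986)]{Ethier}
S.~N. Ethier and T.~G. Kurtz.
\newblock \emph{Markov Processes: Characterization and Convergence}.
\newblock Wiley, 1986.

\bibitem[Fathi(2019)]{Fathi}
M.~Fathi.
\newblock Stein kernels and moment maps.
\newblock \emph{Ann. Probab.}, 47:2172--2185, 2019.

\bibitem[Ferrari and Koch(2021)]{Ferrari}
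G.~Ferrari and T.~Koch.
\newblock An optimal extraction problem with price impact.
\newblock \emph{Appl. Math. Optim.}, 83:1951--1990, 2021.

\bibitem[Friedman(1976)]{Friedman}
A.~Friedman.
\newblock \emph{Stochastic Differential Equations and Applications}, volume~2.
\newblock Academic Press, 1976.

\bibitem[Gatheral(2010)]{Gatheral}
J.~Gatheral.
\newblock No-dynamic-arbitrage and market impact.
\newblock \emph{Quant. Finance}, 10:749--759, 2010.

\bibitem[Guo and Zervos(2015)]{Guo}
X.~Guo and M.~Zervos.
\newblock Optimal execution with multiplicative price impact.
\newblock \emph{SIAM J. Financial Math.}, 6:281--306, 2015.

\bibitem[Hanson(2003)]{Hanson}
R.~Hanson.
\newblock Combinatorial information market design.
\newblock \emph{Information Systems Frontiers}, 5:107--119, 2003.

\bibitem[Hatano and Sasa(2001)]{Hatano}
T.~Hatano and S.~Sasa.
\newblock Steady-state thermodynamics of Langevin systems.
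\newblock \emph{Phys. Rev. Lett.}, 86:3463--3466, 2001.

\bibitem[Huberman and Stanzl(2004)]{Huberman}
G.~Huberman and W.~Stanzl.
\newblock Price manipulation and quasi-arbitrage.
\newblock \emph{Econometrica}, 72:1247--1275, 2004.

\bibitem[Itkin(2026)]{Itkin}
A.~Itkin.
\newblock A generalized Langevin model of latent liquidity and concave price impact.
\newblock arXiv:2609.37872, 2026.

\bibitem[Jarzynski(1997)]{Jarzynski}
C.~Jarzynski.
\newblock Nonequilibrium equality for free energy differences.
\newblock \emph{Phys. Rev. Lett.}, 78:2690--2693, 1997.

\bibitem[Jha(2025)]{Jha}
A.~K. Jha.
\newblock A stochastic thermodynamics approach to price impact and round-trip arbitrage: theory and empirical implications.
\newblock arXiv:2512.03123, 2025.

\bibitem[Junca(2010)]{Junca}
M.~Junca.
\newblock Optimal execution strategy in the presence of permanent price impact and fixed transaction cost.
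\newblock arXiv:1007.0199, 2010.

\bibitem[Kallenberg(2002)]{Kallenberg}
O.~Kallenberg.
\newblock \emph{Foundations of Modern Probability}.
\newblock Springer, second edition, 2002.

\bibitem[Kubo(1966)]{Kubo}
R.~Kubo.
\newblock The fluctuation-dissipation theorem.
\newblock \emph{Rep. Prog. Phys.}, 29:255--284, 1966.

\bibitem[Kulik and Scheutzow(2015)]{Kulik}
A.~Kulik and M.~Scheutzow.
\newblock A coupling approach to Doob's theorem.
\newblock \emph{Rend. Lincei Mat. Appl.}, 26:83--92, 2015.

\bibitem[Lee(2026)]{Lee}
M.~Lee.
\newblock Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory.
\newblock arXiv:2609.02447, 2026.

\bibitem[Lenard(1978)]{Lenard}
A.~Lenard.
\newblock Thermodynamical proof of the Gibbs formula for elementary quantum systems.
\newblock \emph{J. Stat. Phys.}, 19:575--586, 1978.

\bibitem[Pusz and Woronowicz(1978)]{Pusz}
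W.~Pusz and S.~L. Woronowicz.
\newblock Passive states and KMS states for general quantum systems.
\newblock \emph{Comm. Math. Phys.}, 58:273--290, 1978.

\bibitem[Sagawa and Ueda(2010)]{Sagawa}
T.~Sagawa and M.~Ueda.
\newblock Generalized Jarzynski equality under nonequilibrium feedback control.
\newblock \emph{Phys. Rev. Lett.}, 104:090602, 2010.

\bibitem[Schneider and Lillo(2019)]{Schneider}
M.~Schneider and F.~Lillo.
\newblock Cross-impact and no-dynamic-arbitrage.
\newblock \emph{Quant. Finance}, 19:137--154, 2019.

\bibitem[Stein(1986)]{Stein}
C.~Stein.
\newblock \emph{Approximate Computation of Expectations}.
\newblock Institute of Mathematical Statistics, 1986.

\bibitem[Tomas et~al.(2022)]{Tomas}
M.~Tomas, I.~Mastromatteo, and M.~Benzaquen.
\newblock How to build a cross-impact model from first principles: theoretical requirements and empirical results.
\newblock \emph{Quant. Finance}, 22:1017--1036, 2022.

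\bibitem[Touzo et~al.(2021)]{Touzo}
L.~Touzo, M.~Marsili, and D.~Zagier.
\newblock Information thermodynamics of financial markets: the Glosten--Milgrom model.
\newblock \emph{J. Stat. Mech.}, 033407, 2021.

\end{thebibliography}

\end{document}
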